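# Gossip Re-Splitting for Near-Optimal Decentralized Partitioning of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dataset is spread over a network, a uniformly random partition is usually the best case considered. A node holding $m$ points then represents the whole dataset with an error of order $m^{-1/2}$. Coresets can be polynomially more accurate. We show that a memoryless gossip protocol, which never copies or discards a point, turns the local datasets into near-optimal coresets on any connected graph. For every kernel, the root mean squared error at each node is within $\sqrt2$ of the best guarantee for two nodes, and this constant is sharp. For general function classes, the average error is within a doubly logarithmic factor. A polynomial-time variant balances given features at rate $1/m$, while every other function concentrates almost as under independent sampling. On the complete graph, it extends the Gram–Schmidt Walk design to any number of treatments with no loss in robustness.

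## 1 Introduction

In decentralized learning, each agent works with a small part of a large dataset. How well this part represents the whole governs the accuracy of local models and the heterogeneity terms in the rates of decentralized SGD (Koloskova et al., 2020). When agents may trade data points, one can ask how representative their datasets can become.

Gossip algorithms (Kempe et al., 2003; Boyd et al., 2006) use only interactions between two neighbors. They can spread data through random swaps (Pelckmans and Suykens, 2009; Colin et al., 2016), which leaves each agent with a random sample and an error of order $m^{-1/2}$. Better gossip algorithms are known for quantiles on the complete graph (Haeupler et al., 2018). On a single machine, discrepancy methods beat sampling for geometric classes (Matoušek, 1995), smooth losses (Karnin and Liberty, 2019) and kernels (Dwivedi and Mackey, 2024; Carrell et al., 2025). Recursive halving gives a whole partition into good parts, but starts by processing all the data together (Doerr and Srivastav, 2003). Mergeable summaries (Agarwal et al., 2013) build one coreset along a tree and discard the other points.

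We ask whether gossip can reach the optimal coreset error throughout an arbitrary network while keeping a partition of the data. We know of no earlier protocol that does so, or that beats $m^{-1/2}$ in this generality. The obstacle is accumulation. Each time two neighbors pool and re-split their data, they commit an error as large as the one we aim for. On a cycle of $n$ nodes, mixing takes about $n^2$ interactions per node.

Our results are the following.

- For kernels, gossip attains the best bound that any partition can guarantee in terms of the two-node error, including the constant.
- For a class with $\Gamma$ distinct behaviors on the data, the loss is $O(\log\log\Gamma)$ on average over nodes. This holds asynchronously on every connected graph, with logarithmically many re-splits per node. The key is to re-split rarely and to swap whole datasets in between.
- A variant based on correlated swaps satisfies a product inequality that combines balance with near-independence. It also answers, for equal group sizes, the question of Harshaw et al. (2024) of extending their design beyond two treatments. The recursive multi-treatment design of Arbour et al. (2022) has logarithmic losses, whereas ours keeps the two-treatment robustness factor exactly.

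Section 2 states the problem and recalls centralized halving. Section 3 gives the algorithms and their guarantees, Section 4 applies them, and Section 5 lists what remains open. Complete proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Definitions and Notation

Let $\mathcal G=([n],E)$ be a connected graph with $n\ge2$. Let $L$ be its Laplacian and $\lambda_2$ the second smallest eigenvalue of $L$. Set
$$\lambda=\frac{\lambda_2}{2|E|},\qquad \kappa=\frac{n\|L\|_{\rm Fr}^2}{4|E|^2}=\frac{n\sum_i(\deg(i)^2+\deg(i))}{4|E|^2}.$$
Here $\lambda$ is the usual rate of gossip averaging, and $\kappa\le2$ on regular graphs. The matrix $L/(2|E|)$ has trace $1$ and rank $n-1$. Hence $\lambda\le1/(n-1)$ and $\kappa\ge n/(n-1)$, so $n\lambda/\kappa\le1$.

For an edge $e=\{a,b\}$, the matrix $W_e$ averages coordinates $a$ and $b$, and $\tau_e$ transposes them. The empirical measure of a multiset $H$ is $\mu_H$. For a class $\mathcal F$ of functions with values in $[-1,1]$, write $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$.

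Throughout, $\Phi$ is a feature map into a Hilbert space with $\|\Phi(x)\|\le1$. The *kernel class* is $\{\langle\beta,\Phi(\cdot)\rangle:\|\beta\|\le1\}$. Its norm $\|\nu(\Phi)\|$ is the maximum mean discrepancy.

### 2.2 Problem Statement

A dataset of $N=nm$ points, with empirical measure $\mu$, is placed arbitrarily on $\mathcal G$, with $m$ points per node. At each step, two neighbors may redistribute their $2m$ points, keeping $m$ each. They retain nothing else between steps.

Let $\mu_i$ be the empirical measure of node $i$ at the end. We want $\|\mu_i-\mu\|_{\mathcal F}$ to be small. Where it appears, $\Gamma\ge2$ is a finite bound on the number of distinct restrictions of $\mathcal F$ to the dataset.

Under a uniformly random partition, a function of variance $\sigma^2$ has root mean squared error $\sigma\sqrt{(n-1)/(N-1)}\asymp\sigma/\sqrt m$.

### 2.3 Centralized Halving

A *halving rule with error* $h\in(0,1]$ maps every multiset $U$ of $2m$ points to some $H\subset U$ with $|H|=m$ and $\|\mu_H-\mu_U\|_{\mathcal F}\le h$. Let $h_m(\mathcal F)$ be the infimum of such $h$. This is the optimal worst-case error for two nodes. **No method, centralized or not, can guarantee less than $h_m(\mathcal F)$ on all networks.**

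We also use the Gram–Schmidt Walk of Bansal et al. (2018), with the sharp constant of Harshaw et al. (2024).

**Fact 1.** *Given vectors $b_1,\dots,b_m$ of norm at most $1$, the Gram–Schmidt Walk with random pivots, started at $0$, returns in polynomial time a random $s\in\{\pm1\}^m$ with $\mathbb Es=0$ and*
$$\mathbb E\exp\Big\langle v,\sum_ks_kb_k\Big\rangle\le e^{\|v\|^2/2}\quad\text{for all }v.$$

Only the inner products of the $b_k$ are needed.

## 3 Gossip Re-Splitting

Our protocols use two operations on an edge. An *exchange* swaps the two local datasets. It is the propagation step of Pelckmans and Suykens (2009) and Colin et al. (2016), applied to whole datasets. A *split* is defined below.

> **Algorithm 1: split on the edge $\{a,b\}$**
> 1. Pool the $2m$ points and compute $H$ with a halving rule of error $h$.
> 2. A fair coin decides which node receives $H$. The other receives the remaining points.

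A *schedule* is a sequence of splits, exchanges and idle steps, chosen independently of the data and of the randomness inside the splits.

A split is an averaging step with a centered rounding error, so we can borrow from discrete load balancing. The error decomposition we use is due to Rabani et al. (1998), the bound on its squared coefficients to Sauerwald and Sun (2012), and the separate treatment of recent rounds to Friedrich and Sauerwald (2009). Those works balance a scalar count. Theorem 1 and Theorem 2(b,c) adapt their arguments to measures. The main new technical results are Lemma 2 and Theorems 3 and 4.

### 3.1 Synchronous Setting

Partition $E$ into $\chi$ matchings. A *sweep* goes through the matchings in turn and splits along all their edges.

**Theorem 1.** *Let $\delta\in(0,1)$, $\rho=\lambda_2/(2\chi^2)$ and $\Lambda=\ln(2n\Gamma/\delta)$. After at least $\rho^{-1}\ln(n/h^2)$ sweeps, with probability at least $1-\delta$,*
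$$\max_i\|\mu_i-\mu\|_{\mathcal F}\le h\left(3+\chi\lceil\rho^{-1}\ln\Lambda\rceil\right).$$

*Sketch of proof.* The final error is a weighted sum of the errors of all splits. Each matching has total weight at most $1$, which controls the recent sweeps. The older sweeps form a martingale with exponentially small variance. See Appendix C.

On a bounded-degree expander the bound is $O(h\log\log(n\Gamma/\delta))$.

**Remark 1.** Exchanges along a path can bring any two datasets together and then return them. Every connected graph can therefore emulate an expander and obtain this bound at all nodes, given a coordinated schedule.

### 3.2 Asynchronous Setting

We now remove the coordination.

> **Algorithm 2: asynchronous gossip re-splitting, with parameter $q$**
>
> For $t=1,\dots,T$:
> 1. Draw an edge uniformly from $E$.
> 2. With probability $q$, split.
> 3. Otherwise, exchange or stay idle, with probability $1/2$ each.

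**Theorem 2.** *Let $\delta\in(0,1)$, $0<q\le n\lambda/\kappa$ and $T\ge\frac{3n}{q}\ln\frac{n^2}{\delta h^2}$.*

*(a) On average over the nodes,*
$$\frac1n\sum_i\mathbb E\|\mu_i-\mu\|_{\mathcal F}\le h\,\big(4+6\ln\ln(2\Gamma)\big).$$

*(b) With probability at least $1-2\delta$,*
$$\max_i\|\mu_i-\mu\|_{\mathcal F}\le h\left(1+2\sqrt{\ln(2n\Gamma/\delta)}\right).$$

*(c) If $\mathcal F$ is a kernel class, then every node satisfies*
$$\mathbb E\|\mu_i-\mu\|_{\mathcal F}^2\le(2-2/n+\delta)\,h^2.$$

*Sketch of proof.* Lemma 2 shows that the weights of past errors spread out at rate $q/(3n)$ per step. A node takes part in splits at average rate $2q/n$. The two rates are comparable, so old errors fade after a constant number of splits per node, as on an expander. See Appendix D.

The topology does not appear in these error bounds. With $q=n\lambda/\kappa$, the running time is that of gossip averaging up to a factor $O(\kappa)$.

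**Remark 2.** The constant $2-2/n$ in (c) is optimal for every $n$ and $m$, even among centralized methods. Let $\Phi$ map distinct points to orthonormal vectors. Pairing a pool and choosing a random point from each pair shows $h_m^2\le1/(2m)$. Yet for $N$ distinct points, every subset of size $m$ has squared error $1/m-1/N=(2-2/n)/(2m)$.

### 3.3 Robust Splits

Algorithm 1 promises nothing outside $\mathcal F$, and an optimal halving rule may be hard to compute. The next split addresses both points.

Each node stores its points in $m$ numbered slots. Write $x_{k,i}$ for the point in slot $k$ of node $i$, and call $\pi_k=(x_{k,1},\dots,x_{k,n})$ the $k$-th *layer*. Fix a robustness parameter $\phi\in(0,1)$.

> **Algorithm 3: robust split on the edge $\{a,b\}$**
> 1. Set $w_k=\frac12(\Phi(x_{k,a})-\Phi(x_{k,b}))$ for $k\in[m]$.
> 2. Draw $s$ by Fact 1 with $b_k=(\sqrt\phi\,e_k,\sqrt{1-\phi}\,w_k)$.
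> 3. Swap $x_{k,a}$ and $x_{k,b}$ for every $k$ with $s_k=-1$.

The augmented vectors are those of Harshaw et al. (2024). Signing differences of pairs follows Dwivedi and Mackey (2024) and Carrell et al. (2025).

Each $s_k$ is fair given the past. For a fixed schedule, a single layer thus has the same law as under independent random swaps. Only the dependence between layers changes.

Let $S_i=\sum_k\Phi(x_{k,i})$. For vectors $\beta_1,\dots,\beta_n$ with mean $\bar\beta$, let $B(\beta)=\sum_i\|\beta_i-\bar\beta\|^2$.

**Theorem 3.** *Fix any initial placement and any schedule, and use robust splits. Let $g_1,\dots,g_m$ be real functions on layers with $\max g_k-\min g_k\le2\omega$, and let*
$$\gamma\ge\phi^{-1}\min\{2\ln2,\ 1+\omega^2/\phi^2\}.$$
*For all $\beta_1,\dots,\beta_n$, the final placement satisfies*
$$\mathbb E\exp\Big(\sum_kg_k(\pi_k)+\sum_i\langle\beta_i,S_i-\mathbb ES_i\rangle\Big)\le\exp\Big(\frac{B(\beta)}{1-\phi}\Big)\prod_k\big(\mathbb Ee^{\gamma g_k(\pi_k)}\big)^{1/\gamma}.$$

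With $g=0$, the feature sums fluctuate by $O(1)$ in each direction, regardless of $m$, $n$ and the schedule. With $\beta=0$, the layers are independent up to the exponent $\gamma$, a form of entropic independence (Anari et al., 2022). Bansal (2019) obtained related Bernstein bounds for centralized iterated rounding.

**Corollary 1.** *In this setting, let $\tilde\mu_i=\mathbb E\mu_i$, $\gamma=2\ln2/\phi$ and $\ell=\ln(2/\delta)$. Let $f=\langle\beta,\Phi\rangle+r$ with $|r|\le M$. With probability at least $1-\delta$,*
$$|\mu_i(f)-\tilde\mu_i(f)|\le\sqrt{\frac{2\gamma\,\tilde\mu_i(r^2)\,\ell}{m}+\frac{4\|\beta\|^2\ell}{(1-\phi)m^2}}+\frac{2\gamma M\ell}{3m}.$$

The algorithm needs to know neither $f$ nor its decomposition.

For second moments we can compare directly with a uniformly random partition. Given functions $Y=(Y_1,\dots,Y_n)$ on the dataset, set $Z(Y)=\sum_{k,i}Y_i(x_{k,i})$. Let $V(Y)$ be its variance under a uniformly random placement.

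**Theorem 4.** *Start from a uniformly random placement and run $T$ steps of Algorithm 2 with $q=1$ and robust splits. Each point ends at each node with probability exactly $1/n$. For all $Y$ and $\beta$, with $r_i=Y_i-\langle\beta_i,\Phi\rangle$,*
$$\operatorname{Var}Z(Y)\le\frac{V(r)}{\phi}+\frac{2\big(1+m(1-\lambda)^T\big)}{1-\phi}\,B(\beta).$$

## 4 Applications

Table 1 gives the cost of Theorem 2 for $q=n\lambda/\kappa$. Poor connectivity increases the number of exchanges, but not the number of splits.

| Network | $q$ | Activations per node | Splits per node |
|---|---|---|---|
| Complete graph, bounded-degree expander | $\Theta(1)$ | $O(\ell)$ | $O(\ell)$ |
| Two-dimensional square torus | $\Theta(1/n)$ | $O(n\ell)$ | $O(\ell)$ |
| Cycle | $\Theta(1/n^2)$ | $O(n^2\ell)$ | $O(\ell)$ |

*Table 1: Expected costs, with $\ell=\ln(n/(\delta h))$.*

**Agnostic learning of halfspaces.** In fixed dimension $d\ge2$, the worst-case discrepancy of halfspaces on $2m$ points is $\Theta(m^{1/2-1/(2d)})$ (Alexander, 1990; Matoušek, 1995). Some halfspace contains the whole pool, so a coloring can be made exactly balanced at a cost of the same order. Coloring the two labels separately gives $h_m=\Theta(m^{-1/2-1/(2d)})$ for the zero-one loss class.

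Since $\Gamma\le(N+1)^{d+1}$, Theorem 2(a) gives an average error of
$$O\big(m^{-1/2-1/(2d)}\log\log N\big).$$
A local empirical risk minimizer is within twice its node's error of the global optimum. The exponent of $m$ in the uniform error is optimal, and a random partition achieves only $m^{-1/2}$.

**Mean vectors.** Let $\Phi$ take values in $\mathbb R^d$. Use robust splits with $\phi=1/2$, and the schedule of Theorem 2 for $h=1/m$.

Given the schedule, $X=S_i-\mathbb ES_i$ satisfies $\mathbb Ee^{\langle\beta,X\rangle}\le e^{2\|\beta\|^2}$ by Theorem 3. Integrating over $\beta\sim\mathcal N(0,I/8)$ gives $\mathbb Ee^{\|X\|^2/16}\le2^{d/2}$. Markov's inequality and the mixing bound (6) below then give, with probability at least $1-2\delta$,
$$\max_i\|\mu_i(\Phi)-\mu(\Phi)\|\le\frac{5\sqrt{d+\ln(n/\delta)}}{m}.$$

This is optimal up to a constant when $\ln(n/\delta)\le d\le2m$. Indeed, take $\lfloor n/2\rfloor$ copies of each basis vector and fill the dataset with zeros. Each coordinate of $m\mu(\Phi)$ lies in $[1/3,1/2]$, so every subset of size $m$ has error at least $\sqrt d/(3m)$.

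**Gradient heterogeneity.** For least squares with $\|x\|\le1$ and $|y|\le1$, run the same protocol with $\Phi=(xx^\top,yx)/\sqrt2$. Each coordinate of the gradient at $\theta$ equals $\langle\beta,\Phi\rangle$ for some $\beta$ with $\|\beta\|^2=2(1+\|\theta\|^2)$. By Theorem 3 and (6), the local and global risks satisfy
$$\mathbb E\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\frac{10d(1+\|\theta\|^2)}{m^2}.$$
This holds for each fixed $\theta$, including the unknown global minimizer. A random partition gives order $1/m$.

**Experiments with many treatments.** Let the nodes of a complete graph be treatments, the points be units, and $\Phi$ be their covariates. For potential outcomes $y_i$ and contrast weights $z_i$, put $Y_i=z_iy_i$. Then $Z(Y)/m$ is the usual contrast of group means. Here $\lambda=1/(n-1)$. After $T\ge(n-1)\ln m$ steps, Theorem 4 shows that the estimator is unbiased and
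$$\operatorname{Var}\frac{Z(Y)}m\le\frac1{m^2}\min_\beta\left\{\frac{V(Y-\langle\beta,\Phi\rangle)}{\phi}+\frac{4B(\beta)}{1-\phi}\right\}.$$
This has the ridge form of the two-treatment bound of Harshaw et al. (2024). It holds for every $n$ and every contrast, with exactly equal groups. Taking $\beta=0$ shows that the variance never exceeds $1/\phi$ times that of complete randomization. A treatment whose group size is a multiple of $m$ can be represented by several nodes.

## 5 Conclusion

Pairwise gossip can turn an arbitrary partition into near-optimal coresets on any connected network, with accuracy bounds that do not depend on the topology. The guarantee for kernels is sharp, and the one for mean vectors is sharp up to a constant in the stated range.

For general classes a gap remains. We do not know whether the doubly logarithmic factor is necessary. In the asynchronous setting we prove it only on average over nodes, and the worst node has the square-root-logarithmic bound of Theorem 2(b). Our results also assume that raw data may be moved and that all nodes follow the protocol.

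---

## A Outline of the Supplementary Material

Appendix B decomposes the error of a node. Appendices C and D prove Theorems 1 and 2. Appendix E proves the results on robust splits.

## B Error Decomposition

Fix a schedule of $T$ steps, with edges $\{a_t,b_t\}$. Let $A_t$ be $W_e$, $\tau_e$ or $I$, according to whether step $t$ is a split on $e$, an exchange on $e$, or idle. These matrices are symmetric and doubly stochastic.

Fix a node $i$ and define probability vectors backwards by $\eta_T=e_i$ and $\eta_{t-1}=A_t\eta_t$. Set
$$v_t=\|\eta_t-\mathbf 1/n\|^2,\qquad\tilde\mu_i=\sum_j\eta_0(j)\,\mu_j(0),$$
where $\mu_j(t)$ is the measure of node $j$ after step $t$.

At a split with pool $U$, let $\Delta_t=\mu_H-\mu_U$ and $c_t=\eta_t(a_t)-\eta_t(b_t)$. Let $\varepsilon_t=1$ if $a_t$ receives $H$, and $\varepsilon_t=-1$ otherwise. At other steps, let $c_t=0$. A superscript $(i)$ shows the dependence on the node when needed.

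**Lemma 1.** *For every $0\le t_*\le T$,*
$$\mu_i=\tilde\mu_i+\sum_{t=1}^Tc_t\varepsilon_t\Delta_t,\qquad\sum_{t\le t_*}c_t^2\le2v_{t_*},\qquad\|\tilde\mu_i-\mu\|_{\mathcal F}\le\sqrt{nv_0}.\tag{1}$$

*Proof.* After a split, the two nodes hold $\mu_U\pm\varepsilon_t\Delta_t$, and $\mu_U$ is the average of their previous measures. Thus at every step
$$\sum_j\eta_t(j)\mu_j(t)=\sum_j\eta_{t-1}(j)\mu_j(t-1)+c_t\varepsilon_t\Delta_t.$$
Summing over $t$ gives the first claim.

Averaging two coordinates that differ by $c_t$ lowers the squared norm by $c_t^2/2$, and the other steps preserve it. So $v_t-v_{t-1}=c_t^2/2$, which gives the second claim.

Finally, $|f|\le1$ implies $\|\tilde\mu_i-\mu\|_{\mathcal F}\le\|\eta_0-\mathbf 1/n\|_1\le\sqrt{nv_0}$. ∎

Write $D_{t_*}=\sum_{t\le t_*}c_t\varepsilon_t\Delta_t$. Given the schedule, the $c_t$ are deterministic, and $\varepsilon_t$ is a fair sign independent of $\Delta_t$ and of the past. So $D_{t_*}(f)$ is sub-Gaussian with variance proxy $2h^2v_{t_*}$. With $\Lambda=\ln(2n\Gamma/\delta)$, the union bound and the sub-Gaussian maximal inequality give, conditionally on the schedule,
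$$\mathbb P\Big(\|D_{t_*}\|_{\mathcal F}>2h\sqrt{v_{t_*}\Lambda}\Big)\le\frac\delta n,\qquad\mathbb E\|D_{t_*}\|_{\mathcal F}\le2h\sqrt{v_{t_*}\ln(2\Gamma)}.\tag{2}$$

## C Proof for the Synchronous Setting

*Proof of Theorem 1.* We first show that a sweep contracts. Let $P_1,\dots,P_\chi$ be the orthogonal projections that average along the matchings, in any order. For $x\perp\mathbf 1$, set $x_0=x$ and $x_j=P_jx_{j-1}$. By orthogonality,
$$Q:=\|x\|^2-\|x_\chi\|^2=\sum_j\|x_j-x_{j-1}\|^2.$$
For each $j$,
$$\|(I-P_j)x\|\le\|(I-P_j)x_{j-1}\|+\|x-x_{j-1}\|\le\sum_{l\le j}\|x_l-x_{l-1}\|\le\sqrt{\chi Q}.$$
Since $\sum_j(I-P_j)=L/2$, squaring and summing gives $\lambda_2\|x\|^2/2\le\chi^2Q$. Going back one sweep therefore multiplies $v_t$ by at most $1-\rho$. In particular, $\sqrt{nv_0}\le h$.

Let $k=\lceil\rho^{-1}\ln\Lambda\rceil$. Let $t_*$ be the step just before the last $k$ sweeps, or $0$ if there are fewer than $k$ sweeps. The edges of a matching are disjoint, so within one matching
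$$\sum_t|c_t|\le\sum_t\big(\eta_t(a_t)+\eta_t(b_t)\big)\le1.$$
The steps after $t_*$ thus contribute at most $\chi kh$ to (1).

If $t_*>0$, then $v_{t_*}\le1/\Lambda$. By (2), $\|D_{t_*}\|_{\mathcal F}\le2h$ at all nodes with probability at least $1-\delta$. Adding the three contributions proves the theorem. ∎

## D Proof for the Asynchronous Setting

We use the theorem of Caputo, Liggett and Richthammer (2010) that the interchange process and the random walk on a graph have the same spectral gap. Every irreducible representation occurs in the regular one, so their theorem has the following form.

**Fact 2.** *Let $\varrho$ be a finite-dimensional orthogonal representation of the symmetric group on $[n]$. If $y$ is orthogonal to all invariant vectors, then*
$$\sum_{e\in E}\langle y,(I-\varrho(\tau_e))y\rangle\ge\lambda_2\|y\|^2.$$

Alistarh et al. (2021) use swaps to emulate a complete graph, letting them mix between interactions. The next lemma needs no such phases.

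**Lemma 2.** *For the schedule of Algorithm 2 with $0<q\le n\lambda/\kappa$, and for $0\le t\le T$,*
$$\frac1n\sum_i\mathbb E\,v^{(i)}_{T-t}\le\Big(1-\frac q{3n}\Big)^t.$$

*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We work in the space of matrices $X$ with $X=\Pi X\Pi$, equipped with the Frobenius inner product. Define
$$\mathcal PX=\mathbb E[A_1XA_1]=q\,\mathbb E[W_eXW_e]+(1-q)\,\mathbb E\Big[\frac{X+\tau_eX\tau_e}2\Big].$$
This is an average of orthogonal projections, so it is self-adjoint with spectrum in $[0,1]$. The steps are i.i.d. and commute with $\Pi$, hence
$$\sum_i\mathbb E\,v^{(i)}_{T-t}=\langle\Pi,\mathcal P^t\Pi\rangle.$$
Since $\|\Pi\|^2=n-1$, it suffices to prove $\langle X,(I-\mathcal P)X\rangle\ge\frac q{3n}\|X\|^2$.

For $e=\{a,b\}$, let $u_e=(e_a-e_b)/\sqrt2$ and $R_e=u_eu_e^\top$. Then $I=W_e+R_e$ and $\tau_e=W_e-R_e$, so
$$\tfrac12(X+\tau_eX\tau_e)=W_eXW_e+R_eXR_e.$$
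It follows that
$$\langle X,(I-\mathcal P)X\rangle=\mathcal E(X)+q\,\mathcal D(X),\tag{3}$$
where $\mathcal E(X)=\frac12\mathbb E\langle X,X-\tau_eX\tau_e\rangle$ and $\mathcal D(X)=\mathbb E(u_e^\top Xu_e)^2$.

Write $X=\alpha\Pi+Y$ with $Y\perp\Pi$. The only matrices of our space fixed under conjugation by all permutations are the multiples of $\Pi$. Fact 2 therefore gives
$$\mathcal E(X)=\mathcal E(Y)\ge\lambda\|Y\|^2.\tag{4}$$

Next, $\bar R=\mathbb ER_e=L/(2|E|)$ has $\|\bar R\|^2=\kappa/n$, and $\mathbb E[u_e^\top Xu_e]=\alpha+\langle Y,\bar R\rangle$. By the Jensen and Cauchy–Schwarz inequalities,
$$\alpha^2\le2\mathcal D(X)+\frac{2\kappa}n\|Y\|^2.\tag{5}$$
Using (4), (5), $\kappa\ge1$ and $\kappa/\lambda\le n/q$, we get
$$\|X\|^2\le n\alpha^2+\|Y\|^2\le2n\,\mathcal D(X)+\frac{3\kappa}\lambda\mathcal E(X)\le\frac{3n}q\big(\mathcal E(X)+q\,\mathcal D(X)\big).$$
Together with (3), this proves the lemma. ∎

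*Proof of Theorem 2.* By Lemma 2 and the choice of $T$,
$$\sum_i\mathbb E\|\tilde\mu_i-\mu\|_{\mathcal F}^2\le\sum_i\mathbb E\big[nv_0^{(i)}\big]\le\delta h^2.\tag{6}$$
This depends only on the schedule. It also applies to robust splits, where $\tilde\mu_i$ is again the conditional mean of $\mu_i$ given the schedule.

(a) Let $t_0=\lceil(3n/q)\ln\ln(2\Gamma)\rceil$ and $t_*=\max(T-t_0,0)$. Double stochasticity gives $\sum_i\eta_t^{(i)}(a)=1$ for every $a$. Thus $\sum_i|c_t^{(i)}|\le2$ at each split. Averaged over nodes, the expected contribution of the steps after $t_*$ is at most
$$\frac{2qt_0}{n}\,h\le h\big(6\ln\ln(2\Gamma)+1\big).$$
If $t_*>0$, Lemma 2 gives $\frac1n\sum_i\mathbb Ev_{t_*}^{(i)}\le1/\ln(2\Gamma)$. By (2) and Jensen's inequality, the earlier steps contribute at most $2h$. By (6), the term $\tilde\mu_i-\mu$ contributes at most $h$.

(b) Apply (2) with $t_*=T$ and $v_T\le1$, and take a union bound over nodes. By (6) and Markov's inequality, $\max_i\|\tilde\mu_i-\mu\|_{\mathcal F}\le h$ with probability at least $1-\delta$.

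(c) The norm is Hilbertian, so the martingale increments in (1) are orthogonal in expectation. Since $v_T=1-1/n$,
$$\mathbb E\|\mu_i-\mu\|_{\mathcal F}^2=\mathbb E\|\tilde\mu_i-\mu\|_{\mathcal F}^2+\mathbb E\sum_tc_t^2\|\Delta_t\|_{\mathcal F}^2\le\delta h^2+2(1-1/n)h^2.\qquad∎$$

## E Proofs for Robust Splits

Apply Fact 1 with $v=(u/\sqrt\phi,\ \theta/\sqrt{1-\phi})$. Conditionally on the past, one robust split satisfies, for all $u\in\mathbb R^m$ and all $\theta$,
$$\mathbb E\exp\Big(\sum_ks_k(u_k+\langle\theta,w_k\rangle)\Big)\le\exp\Big(\frac{\|u\|^2}{2\phi}+\frac{\|\theta\|^2}{2(1-\phi)}\Big).\tag{7}$$
We convert this into a bound that can be iterated without loss.

**Lemma 3.** *If $|u_k|\le\omega$ for all $k$ and $\gamma$ is as in Theorem 3, the left side of (7) is at most*
$$\exp\Big(\frac{\|\theta\|^2}{2(1-\phi)}\Big)\prod_k\cosh(\gamma u_k)^{1/\gamma}.$$

*Proof.* The bound is nondecreasing in $\gamma$, so we may take $\gamma$ minimal.

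Suppose first that $\gamma=2\ln2/\phi$. Let $u_k'$ be $u_k$ clipped to $[-\phi,\phi]$. Bound $s_k(u_k-u_k')$ by $|u_k-u_k'|$ and apply (7) to $u'$. Coordinate $k$ then adds to the exponent
$$\frac{u_k'^2}{2\phi}+|u_k-u_k'|=\max_{|y|\le1}\Big(yu_k-\frac{\phi y^2}2\Big).$$
The convex conjugate of $\ln\cosh$ on $[-1,1]$ is
$$K(y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}\le y^2K(1)=y^2\ln2.$$
So $K(y)/\gamma\le\phi y^2/2$, and the maximum above is at most
$$\max_{|y|\le1}\big(yu_k-K(y)/\gamma\big)=\gamma^{-1}\ln\cosh(\gamma u_k).$$

Otherwise $\gamma=(1+z)/\phi$ with $z=\omega^2/\phi^2<2\ln2-1$, so $(1+z)^3\le6$. The inequality $\ln\cosh x\ge x^2/2-x^4/12$ gives
$$\gamma^{-1}\ln\cosh(\gamma u_k)\ge\frac{u_k^2}{2\phi}\Big(1+z-\frac{z(1+z)^3}6\Big)\ge\frac{u_k^2}{2\phi},$$
and (7) applies directly. ∎

*Proof of Theorem 3.* Let $\pi_k(t)$ and $S_i(t)$ denote the state after step $t$. Set $\beta^T=\beta$ and $\beta^{t-1}=A_t\beta^t$, where $A_t$ acts on the node index. Let $\theta_t=\beta^t_{a_t}-\beta^t_{b_t}$ at splits, and $\theta_t=0$ otherwise. As in Lemma 1,
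$$\sum_t\|\theta_t\|^2=2\big(B(\beta)-B(\beta^0)\big)\le2B(\beta).\tag{8}$$

Set $g_{k,T}=g_k$, and let $\tau$ transpose $a_t$ and $b_t$. At a split, define $g_{k,t-1}$ by
$$e^{\gamma g_{k,t-1}(\pi)}=\tfrac12\big(e^{\gamma g_{k,t}(\pi)}+e^{\gamma g_{k,t}(\tau\pi)}\big).\tag{9}$$
At an exchange set $g_{k,t-1}(\pi)=g_{k,t}(\tau\pi)$, and at an idle step set $g_{k,t-1}=g_{k,t}$. All these functions take values in $[\min g_k,\max g_k]$. Put
$$Z_t=\sum_kg_{k,t}(\pi_k(t))+\sum_i\langle\beta_i^t,S_i(t)\rangle.$$
Exchanges and idle steps leave $Z_t$ unchanged.

At a split, let $\bar g_k$ and $u_k$ be the half-sum and half-difference of $g_{k,t}(\pi_k(t-1))$ and $g_{k,t}(\tau\pi_k(t-1))$. Both are determined by the past, and $|u_k|\le\omega$. The two feature sums become their average plus or minus $\sum_ks_kw_k$. Therefore
$$Z_t=\sum_k\bar g_k+\sum_i\langle\beta_i^{t-1},S_i(t-1)\rangle+\sum_ks_k\big(u_k+\langle\theta_t,w_k\rangle\big).\tag{10}$$
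By (9), $\bar g_k+\gamma^{-1}\ln\cosh(\gamma u_k)=g_{k,t-1}(\pi_k(t-1))$. Lemma 3 now yields
$$\mathbb E\big[e^{Z_t}\mid\text{past}\big]\le e^{Z_{t-1}}\exp\Big(\frac{\|\theta_t\|^2}{2(1-\phi)}\Big).$$
Iterating and using (8), we obtain $\mathbb Ee^{Z_T}\le e^{Z_0}e^{B(\beta)/(1-\phi)}$.

It remains to identify $Z_0$. Each $s_k$ is fair given the past, so $e^{\gamma g_{k,t}(\pi_k(t))}$ and $\sum_i\langle\beta_i^t,S_i(t)\rangle$ are martingales. Hence
$$Z_0=\sum_k\gamma^{-1}\ln\mathbb Ee^{\gamma g_k(\pi_k)}+\sum_i\langle\beta_i,\mathbb ES_i\rangle.\qquad∎$$

*Proof of Corollary 1.* Let $c=2\gamma M/3$ and $|z|<1/c$. Apply Theorem 3 with $g_k=z\,(r(x_{k,i})-\mathbb Er(x_{k,i}))$, with the vector $z\beta$ at node $i$, and with $0$ at the other nodes. The centered variables are bounded by $2M$, and their variances sum to at most $m\tilde\mu_i(r^2)$. Bernstein's bound on each moment generating function gives
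$$\ln\mathbb Ee^{zm(\mu_i(f)-\tilde\mu_i(f))}\le\frac{z^2\nu}{2(1-c|z|)},\qquad\nu=\gamma m\tilde\mu_i(r^2)+\frac{2\|\beta\|^2}{1-\phi}.$$
By the standard sub-gamma tail bound, $m|\mu_i(f)-\tilde\mu_i(f)|\le\sqrt{2\nu\ell}+c\ell$ with probability at least $1-2e^{-\ell}$. ∎

*Proof of Theorem 4.* Treat the points as labeled. Condition on the schedule and on the set of points in each layer. The initial orders of the layers are then independent and uniform. Each layer stays uniform, because its swaps are fair given the past. This proves the claim on assignment probabilities.

It also shows that the conditional mean of $Z(Y)$ is the constant $\frac1n\sum_{x,i}Y_i(x)$. So it suffices to bound the conditional variance and take its expectation.

Let $g_k(\pi)=\sum_ir_i(\pi(i))$. Define $Z_t$ as before, but replace (9) by the arithmetic mean of $g_{k,t}(\pi)$ and $g_{k,t}(\tau\pi)$. Then $Z_T=Z(Y)$. By (10), $Z_t$ is a martingale with increments $\sum_ks_k(u_{k,t}+\langle\theta_t,w_k\rangle)$. Expanding (7) to second order bounds the variance of such an increment, given the past, by
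$$\frac1\phi\sum_ku_{k,t}^2+\frac{\|\theta_t\|^2}{1-\phi}.$$

Write $Z_0=G+J$, with $G=\sum_kg_{k,0}(\pi_k(0))$ and $J=\sum_i\langle\beta_i^0,S_i(0)\rangle$. The inequality $(x+y)^2\le x^2/\phi+y^2/(1-\phi)$ and (8) give, under our conditioning,
$$\operatorname{Var}Z_T\le\frac1\phi\Big(\operatorname{Var}G+\sum_{k,t}\mathbb Eu_{k,t}^2\Big)+\frac{\operatorname{Var}J+2B(\beta)}{1-\phi}.\tag{11}$$

By initial independence, $\operatorname{Var}G=\sum_k\operatorname{Var}g_{k,0}(\pi_k(0))$. For each $k$, the process $g_{k,t}(\pi_k(t))$ is a martingale with increments $s_ku_{k,t}$. The first bracket in (11) thus equals $\sum_k\operatorname{Var}g_k(\pi_k(T))$. Each $\pi_k(T)$ is uniform, so this is the conditional variance of $Z(r)$ under a uniformly random placement. Its expectation is $V(r)$.

For a uniform permutation, $\operatorname{Var}\sum_ia_{i,\pi(i)}=\frac1{n-1}\sum_{i,j}\tilde a_{ij}^2$, where $\tilde a$ is $a$ with its rows and columns centered (Hoeffding, 1951). Apply this to each layer of $J$. There $\tilde a_{ij}=\langle\beta_i^0-\bar\beta,\Phi(x_j)-\bar\Phi\rangle$, where $\bar\Phi$ is the layer's mean feature and $\sum_j\|\Phi(x_j)-\bar\Phi\|^2\le n$. Hence
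$$\operatorname{Var}J\le\frac{mn}{n-1}B(\beta^0)\le2mB(\beta^0).$$

Finally, $\mathbb E[W_e^\top W_e]=I-L/(2|E|)$ gives $\mathbb EB(\beta^0)\le(1-\lambda)^TB(\beta)$. Taking expectations in (11) completes the proof. ∎
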